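\documentclass[a4paper,aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\IS}{I_{\mathrm{S}}}
\newcommand{\Cp}{\mathcal{C}}
\begin{document}

\title{Shannon Information Capacity of Synapses under Arbitrary Learning Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The information that standard plasticity rules store in a neuron levels
off at a fraction of a bit per synapse, however many states each synapse
has. We prove that such saturation holds for arbitrary online rules whose
total memory, including hidden variables and replay buffers, is $o(n^2)$
bits, where $n$ is the number of synapses. We calculate the limiting
capacity exactly, as a variational integral, and approach it with a rule
that uses $O(n\ln n)$ bits. This capacity is at least $0.18$ bits per
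synapse and is bounded by a universal constant. With memory of order
$n^2$ the saturation disappears, and the capacity of $W$-valued weights
is exactly $\frac12\ln W$ bits per synapse.
\end{abstract}
\maketitle

A neuron that learns from a stream of inputs must write each new memory
into synapses that already hold older ones. Barrett and van Rossum
\cite{BvR} proposed to measure what survives by the Shannon information
that the neuron's output carries about whether a pattern has been seen,
summed over patterns of all ages. They optimized this quantity over rules
in which every synapse is an independent Markov chain with $W$ states,
and found that it first grows with $W$ and then saturates. Unbounded
Hebbian weights give $1/(4\pi\ln2)\approx0.11$ bits per synapse, and
about the same value is found for soft-bound plasticity \cite{soft} and
for the Willshaw rule \cite{BvR,Sacramento}. Studies of synapses with
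many internal states \cite{Fusi,Lahiri,Benna} also assume that synapses
evolve independently.

Plasticity can, however, depend on the response of the neuron, on other
synapses, and on replayed inputs. It is therefore unclear whether
saturation is a feature of the rules that have been tried, of the
threshold neuron, or of online learning as such. The classical capacity
calculations \cite{Cover,Gardner} allow unlimited access to the patterns.
Lower bounds for streaming algorithms show that certain learning tasks
require quadratic memory \cite{Raz,Dagan}, but do not give the amount
that can be stored with less.

Here we optimize over all learning rules and find that online learning is
responsible. We determine the capacity when memory is subquadratic in the
number of synapses, and also when it is unrestricted. Only the second
grows without bound as synaptic states are added.

The neuron has $n$ inputs and is shown a fresh pattern $x$ at each step.
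The entries $x_i$ are independent, equal to $K=\sqrt{q/p}$ with
probability $p$ and to $-1/K$ with probability $q=1-p$. These are the
patterns of Ref.~\cite{BvR}, rescaled to unit variance, and
$0<p\le\frac12$ is fixed. Everything the system retains is a state $M$
with at most $2^S$ possible values. An \emph{online rule} replaces $M$ by
an arbitrary, possibly random, function of $M$ and the current pattern.
The state determines a weight vector $w$ and a threshold $\vartheta$, and
the neuron fires if $w\cdot x\ge\vartheta$. Synapses with $W$ states
each, interacting or not, correspond to $S=n\log_2W$.

With the state in equilibrium, let $a_t$ be the probability of firing to
the pattern learned $t$ steps ago. Let $\bar\epsilon$ be the probability
of firing to a novel pattern $x'$. We write $\E'$ for the average over
$x'$ alone. When learned and novel patterns are tested equally often, the
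information per synapse is
\begin{equation}
\begin{split}
\IS&=\frac1n\sum_{t\ge0}J(a_t,\bar\epsilon),\\
J(a,a')&=H\!\left(\tfrac{a+a'}2\right)-\tfrac12H(a)-\tfrac12H(a'),
\end{split}
\end{equation}
where $H$ is the binary entropy. Information is in nats unless bits are
stated. This is the measure of Ref.~\cite{BvR}, except that one threshold
serves all ages. There the threshold lies midway between the two mean
responses at each age, which makes no difference at low signal-to-noise
ratio (SNR).

We call a sequence of rules \emph{regular with threshold $\theta$} if
$\max_i|w_i|/|w|\to0$ and $\vartheta/|w|\to\theta$ in probability as
$n\to\infty$. The input produced by a novel pattern is then
asymptotically Gaussian, and $\bar\epsilon\to\epsilon=\Phi(-\theta)$,
with $\Phi$ the normal distribution function.

The capacity is expressed through a one-dimensional problem. For
$0\le\rho<1$ put $F_\rho(y)=\Phi((y-\theta)/\sqrt{1-\rho})$ and
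$Z=\sqrt\rho\,z$, with $z$ standard normal. For a shift $s=s(z)$ with
$0<\|s\|^2=\E s^2<\infty$, let $d[s]=\E F_\rho(Z+s)-\epsilon$, and define
\begin{equation}
\begin{split}
R(\rho,\theta)&=\sup_s\frac{J(\epsilon+d[s],\epsilon)}{\|s\|^2},\\
\Cp(\theta)&=\int_0^1R(\rho,\theta)\,d\rho .
\end{split}\label{eq:R}
\end{equation}
One may think of $\rho$ as the fraction of the final $|w|^2$ that is
already decided when a pattern arrives. The rule sees the resulting input
$Z$ and adds $s$ to it, at the price of raising $\rho$ by $s^2/n$. All
later learning acts on this pattern as noise.

\emph{Theorem 1. Every sequence of online rules that is regular with
threshold $\theta$ and has $S=o(n^2)$ satisfies
$\limsup\IS\le\Cp(\theta)$. This value is approached arbitrarily closely
by regular rules with $S=O(n\ln n)$. There is an absolute constant $C_0$
such that $\frac18\le\Cp(\theta)\le C_0$ for all $\theta$. For a balanced
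neuron, $\Cp(0)$ lies between $0.180$ and $0.312$ bits.}

\emph{Theorem 2. Let the weights be restricted to any fixed set of
$W\ge2$ values, with no restriction on $S$. The supremum of $\IS$ over
all rules tends to $\frac12\ln W$ bits as $n\to\infty$. It is approached
arbitrarily closely by regular rules with $S=O(n^2)$.}

The upper bound in Theorem 1 allows $2^{o(n)}$ states per synapse, as
well as a buffer that holds $o(n)$ complete patterns. Theorem 2 shows
that the condition $S=o(n^2)$ cannot be weakened to $S=O(n^2)$.

We first establish the properties of $\Cp$. The ratio $J(a,a')/(a-a')^2$
extends to a positive continuous function on $[0,1]\times(0,1)$, equal to
$1/[8a'(1-a')]$ on the diagonal. Since
$d[s]=\E[s\int_0^1F_\rho'(Z+ys)\,dy]$, the ratio $d[s]/\|s\|$ is locally
bounded. Both it and $d[s]$ are continuous in $(\rho,\theta)$, uniformly
in $s$. Hence $R$ is continuous for $\rho<1$.

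Let $A(\rho)=\E F_\rho'(Z)^2$. Evaluated along a Brownian motion,
$F_\rho$ is a martingale that ends in the indicator of an event of
probability $\epsilon$. It\^o's isometry therefore gives
\begin{equation}
\int_0^1A(\rho)\,d\rho=\epsilon(1-\epsilon).\label{eq:ito}
\end{equation}
Taking $s$ to be a small multiple of $F_\rho'(Z)$ shows that
$R\ge A/[8\epsilon(1-\epsilon)]$. Thus $\Cp\ge\frac18$, which is $0.180$
bits.

For $\theta=0$, any $\beta>0$ and any real $s$,
\[
F_\rho(Z+s)-F_\rho(Z)-\tfrac{\beta s^2}2
\le\int_0^\infty\![F_\rho'(Z+y)-\beta y]_+\,dy .
\]
Both $F_\rho'$ and the law of $Z$ are symmetric and unimodal. So the mean
of the integrand can only increase if $Z+y$ is replaced by $Z$, and the
mean of the integral is at most $A/(2\beta)$. Optimizing $\beta$, and
using symmetry for negative $d$, we obtain
\begin{equation}
d[s]^2\le A(\rho)\,\|s\|^2\qquad(\theta=0).\label{eq:bal}
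\end{equation}
The series of $J(\frac12+d,\frac12)$ in $d^2$ has nonnegative
coefficients, so it is at most $4d^2J(1,\frac12)$.
Equations~(\ref{eq:ito}) and (\ref{eq:bal}) give
$\Cp(0)\le J(1,\frac12)<0.312$ bits.

For general thresholds we may assume $\theta\ge0$, by symmetry. Put
$\sigma^2=1-\rho$ and $\kappa=\max(\theta,2)$. In this paragraph and the
next, $C$ denotes absolute constants. Bounding relative entropy by
$\chi^2$ gives $J(a,\epsilon)\le4(\sqrt a-\sqrt\epsilon)^2$. Also
\[
\bigl|\sqrt{F_\rho(y+s)}-\sqrt{F_\rho(y)}\bigr|\le C|s|/|y-\theta| .
\]
This is trivial if $|s|\ge|y-\theta|/2$, and otherwise holds because
$y(\sqrt\Phi)'(y)$ is bounded. Fix $D>0$. Apply the shift first on the
event $|Z-\theta|<D$, using $F_\rho'\le1/\sigma$ and the Cauchy--Schwarz
inequality. Then apply it on the complement, using the last display and
the triangle inequality in $L^2$. This gives
\[
R\le C\left[\frac1{D^2}+\frac{\Prob(|Z-\theta|<D)}{\sigma^2\epsilon}\right].
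\]

If $\kappa\sigma\le1$, take $D=(\sigma^2/\kappa)^{1/3}\le1/\kappa$. The
density of $Z$ on the window is then at most $C\kappa\epsilon$. If
$\kappa\sigma>1$ and $\theta\le2$, take $D=1$. In the remaining case take
$D=\theta\sigma^2/4$, so that the probability is at most
$\Phi(-\theta\sqrt{1+\sigma^2/2})\le\epsilon e^{-\theta^2\sigma^2/4}$.
Altogether,
\begin{equation}
R(\rho,\theta)\le C\min\left\{\frac{\kappa^{2/3}}{(1-\rho)^{2/3}},\,
\frac1{\kappa^2(1-\rho)^2}\right\}.\label{eq:dom}
\end{equation}
The integral of the right side is at most $4C$, whatever the threshold.

Next we construct a rule that approaches $\Cp$. It is a Hebbian rule
modulated by the neuron's own input, as in optimized online generalization
\cite{Kinouchi}. Its weights grow by nearly orthogonal increments, as in
incremental message passing \cite{IAMP}. Choose
$0<\rho_0<\dots<\rho_B=1$, and bounded continuous functions $s_b(Z)$ that
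are nearly optimal in Eq.~(\ref{eq:R}) at $\rho_{b-1}$. An episode
consists of $B$ stages. Stage $b$ lasts $\lfloor\alpha_bn\rfloor$ steps,
where $\alpha_b=(\rho_b-\rho_{b-1})/\|s_b\|^2$. Starting from a vector
$v_0$ with all entries $\sqrt{\rho_0/n}$, set
\begin{equation}
\begin{split}
v_b&=v_{b-1}+\frac1n\sum_{x\text{ in stage }b}\zeta_b(x),\\
\zeta_b(x)&=s_b(v_{b-1}\cdot x)\,x-\E'[s_b(v_{b-1}\cdot x')\,x'].
\end{split}
\end{equation}
The subtracted term plays the role of weight decay. The episode returns
$w=v_B$ and $\vartheta=\theta$.

Given $v_{b-1}$, the vectors $\zeta_b(x)$ are independent and centered,
with bounded entries and bounded covariance operator. Hoeffding's
inequality gives $\max_i|v_{b,i}|\to0$. The cross terms in $|v_b|^2$ have
variance $O(1/n)$, so by induction $|v_b|^2\to\rho_b$ in probability. In
particular the rule is regular.

Now follow a pattern $y$ of stage $b$. The input $v_{b-1}\cdot y$
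converges in law to $Z$, and the pattern's own update adds $s_b(Z)$. The
other patterns of any stage $c\ge b$ add a sum of conditionally
independent, centered terms $\zeta_c(x)\cdot y/n$. By induction
$v_{c-1}\cdot y$ is bounded in probability, so $v_{c-1}\cdot x$ and
$y\cdot x/\sqrt n$ are asymptotically independent Gaussians. Hence
$\zeta_c(x)\cdot y/\sqrt n$ has variance tending to $\|s_c\|^2$, and its
fourth moment is bounded. By Lyapunov's theorem, stage $c$ adds
independent Gaussian noise of variance $\rho_c-\rho_{c-1}$. The
probability of firing to $y$ thus tends to $\epsilon+d[s_b]$, and the
information per synapse from one episode tends to
\[
\sum_b(\rho_b-\rho_{b-1})\,J(\epsilon+d[s_b],\epsilon)/\|s_b\|^2 .
\]
This can be made arbitrarily close to $\Cp(\theta)$.

Rounding entries to multiples of $n^{-3}$ changes each stage's
contribution to any input by $O(1/n)$, so an episode needs $O(n\ln n)$
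bits. To obtain a time-independent rule, use a cyclic counter to run
$\ell$ evenly staggered episodes, and take the weights from the one most
recently completed. Except for a fraction $O(B/\ell)$ of the ages within
one episode length, the age of a pattern determines its stage. A large
constant $\ell$ therefore loses arbitrarily little.

We now show that no rule with $S=o(n^2)$ does better. Three known
inequalities are needed. The entropy inequality states that, for laws
$Q,P$, bounded $T$ and $\beta>0$,
\begin{equation}
\E_QT-\E_PT\le\frac{\KL(Q\|P)+\ln\E_Pe^{\beta(T-\E_PT)}}\beta .
\label{eq:DV}
\end{equation}
We use it together with the fact that relative entropy with respect to a
product law is at least the sum of the marginal relative entropies.
Second, let $T$ be a function of independent variables, and let $T_i$ be
its value when the $i$th is resampled. If the conditional mean of
$\sum_i(T-T_i)_+^2$, given the original variables, never exceeds $c$,
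then \cite{BLM}
\begin{equation}
\Prob(T\ge\E T+y)\le e^{-y^2/4c}\qquad(y>0).\label{eq:BLM}
\end{equation}
Third, the dual form of the Gaussian transport inequality \cite{BG} gives,
for standard normal $\xi$ and bounded continuous $T$,
\begin{equation}
\ln\E e^{T(\xi)}\le\E\sup_y\,[T(\xi+y)-y^2/2].\label{eq:T2}
\end{equation}

Let $j$ be a smooth convex function on a compact interval whose interior
contains $[-\epsilon,1-\epsilon]$, with $j(d)/d^2$ continuous and
positive. For thresholds near $\theta$, define $R_j$ by Eq.~(\ref{eq:R})
with numerator $j(d[s])$. Like $R$, it is continuous and obeys
Eq.~(\ref{eq:dom}), with a different constant. Writing
$d_t=a_t-\bar\epsilon$, we prove
\begin{equation}
\limsup\frac1n\sum_tj(d_t)\le\Cp_j:=\int_0^1R_j(\rho,\theta)\,d\rho .
\label{eq:main}
\end{equation}
This implies the upper bound of Theorem 1. Indeed, take
$j(d)=J(\epsilon+\chi d,\epsilon)$ with $0<\chi<1$. Then
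$\Cp_j\le\Cp(\theta)$ by convexity, and $J(a_t,\bar\epsilon)/j(d_t)\to1$
uniformly in $t$ as $n\to\infty$ and then $\chi\to1$.

Each term of Eq.~(\ref{eq:main}) is bounded, so it suffices to treat a
finite set of ages with $\sum j(d_t)\le(\Cp_j+1)n$. Label the most recent
patterns chronologically as $x^1,\dots,x^m$, where $m$ is large enough to
include these ages and may be arbitrarily large compared with $n$. Put
$\lambda_\mu=j'(d_\mu)$ for the selected ages and $\lambda_\mu=0$ for the
rest. Then $|\lambda_\mu|\le C$ and $|\lambda|^2\le Cn$, where from now
on $C$ may depend on $p,\theta,j$. For a function $f$ of a pattern, which
may also depend on $\mu$ and on the whole history, write
\[
\langle f\rangle=\sum_\mu\lambda_\mu\,[f(x^\mu)-\E'f(x')].
\]
With $j^*(\lambda)=\sup_d[\lambda d-j(d)]\ge0$, Eq.~(\ref{eq:main})
follows from
\begin{equation}
\E\langle1_{w\cdot x\ge\vartheta}\rangle\le
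\sum_\mu j^*(\lambda_\mu)+n\,\Cp_j+o(n).\label{eq:lin}
\end{equation}

Error terms will be controlled by a bound that holds for all weights.
Half-spaces and slabs have VC dimension $O(n)$, so their $L^2$ covering
numbers at radius $y$ are at most $(2/y)^{O(n)}$. Symmetrization and
Dudley's entropy bound \cite{Vershynin} give, for any family of such sets
$U$,
\[
\E\sup_U|\langle1_U\rangle|\le C\sqrt{n|\lambda|}\,
\Bigl(\E\sup_U\sum_\mu\lambda_\mu^21_U(x^\mu)\Bigr)^{1/4}.
\]
This is at most $C\sqrt n\,|\lambda|$. Applying that consequence to the
coefficients $\lambda_\mu^2$, we find that if every $U$ has probability
at most $P_0$ and every $|\lambda_\mu|\le\lambda_0$, then
\begin{equation}
\E\sup_U|\langle1_U\rangle|\le C(P_0+\lambda_0)^{1/4}n .\label{eq:slab}
\end{equation}
Let $\Gamma$ be the supremum of $|\langle1_U\rangle|$ over half-spaces,
taken separately for positive and negative $\lambda_\mu$ and then added.
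By the Efron--Stein inequality its variance is $O(n)$, so
\begin{equation}
\Gamma\le C\sqrt n\,|\lambda|+o(n),\label{eq:Gamma}
\end{equation}
with the remainder $o(n)$ in $L^2$. If $f$ is a function of one variable,
depending on $\mu$ only through the sign of $\lambda_\mu$, then
$|\langle f(v\cdot x)\rangle|$ is at most $\Gamma$ times its total
variation, for every $v$. By Eq.~(\ref{eq:Gamma}), events of vanishing
probability contribute $o(n)$ to Eq.~(\ref{eq:lin}). We may thus assume
that always $|w|=1$, $\max_i|w_i|=o(1)$ and $\vartheta=\theta+o(1)$.

The first of four steps is to smooth the threshold. Fix a small
$\gamma>0$ and put
\[
\theta_\mu=\theta-\sqrt\gamma\,\mathrm{sgn}\,\lambda_\mu,\qquad
f_\mu(y;\tau)=\Phi\!\left(\frac{y-\theta_\mu}{\sqrt\tau}\right).
\]
For large $n$ and every $y$ we have
$\lambda_\mu[1_{y\ge\vartheta}-f_\mu(y;\gamma^2)]\le
C|\lambda_\mu|\sqrt\gamma$. On a novel pattern, the means of the two
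functions differ by at most $C\sqrt\gamma$. The terms with
$|\lambda_\mu|>\gamma^{1/4}$ have $\sum|\lambda_\mu|\le Cn\gamma^{-1/4}$,
so smoothing them costs at most $C\gamma^{1/4}n$. For the other terms,
write the difference of the two functions as an average, over standard
normal $\xi$, of signed indicators of the slab between $\vartheta$ and
$\theta_\mu+\gamma\xi$. This slab has probability at most
$C(\sqrt\gamma+\gamma|\xi|)$, so Eq.~(\ref{eq:slab}) applies. Hence
\begin{equation}
\E\langle1_{w\cdot x\ge\vartheta}\rangle\le
\E\langle f_\mu(w\cdot x;\gamma^2)\rangle+C\gamma^{1/16}n .
\label{eq:smooth}
\end{equation}

The second step identifies the part of $w$ that is decided at each time.
Fix $\delta>0$ with $\delta^{1/4}\le\gamma^2/4$. Cut the sequence into
$B=O(1/\delta)$ consecutive blocks, in each of which
$\sum\lambda_\mu^2\le\delta n$. A subscript $b$ on $\langle\cdot\rangle$
or $\Gamma$ restricts the sum to block $b$. Let $X_b$ denote the patterns
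of that block, $M_b$ the state at its end, and $M_0$ the initial state.
We may assume $S\ge n$, and we put $L=\sqrt S$. Thus $L\to\infty$ and
$L=S/L=o(n)$.

Imagine an observer who is shown $M_0,M_1,\dots$ in turn, and who asks
questions about the final $w$ after each. The procedure is a variant of
pinning \cite{pinning}. While the conditional covariance of $w$ has an
eigenvalue $\Lambda>1/L$, the observer takes the component of $w$ along a
corresponding unit eigenvector, subtracts its conditional mean, divides
by $\sqrt\Lambda$, and is told the integer part. Each answer has mean
absolute value at most $2$, and hence entropy below $3$. It leaves
variance at most $\Lambda/4$ in that direction, so the expected trace of
the covariance falls by at least $3/(4L)$. The trace starts at no more
than $1$. The expected number of questions after $M_b$ is therefore at
most $4L/3$, and the list $Y_b$ of answers has conditional entropy at
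most $4L$.

Let $\mathcal G_b=(M_0,Y_0,\dots,M_b,Y_b)$. The answers in it are
functions of $w$ and $M_0,\dots,M_b$. Given these states, $w$ is
independent of $X_b$, because the rule is online. Consequently $w$ and
$X_b$ are independent given $\mathcal G_b$. Since $X_b$ is also
independent of $M_0,\dots,M_{b-1}$, the mutual informations satisfy
\begin{equation}
I(X_b;\mathcal G_b)\le S,\qquad I(X_b;\mathcal G_{b-1})\le4BL .
\label{eq:info}
\end{equation}
Now define $v_b=\E[w|\mathcal G_b]$, $\rho_b=|v_b|^2$ and
$u_b=v_b-v_{b-1}$. All entries of these vectors are $o(1)$. The
covariance of $w$ given $\mathcal G_b$ has norm at most $1/L$, so
$v_b\cdot(w-v_b)$ and $v_{b-1}\cdot u_b$ have conditional mean square at
most $1/L$. In particular, in probability,
\begin{equation}
\rho_b=\rho_{b-1}+|u_b|^2+o(1).\label{eq:tele}
\end{equation}

The third step shows that the undecided part $r=w-v_b$ acts on block $b$
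as noise. The mechanism resembles the concentration of typical
projections \cite{DF}. Condition on $\mathcal G_b$, and put
$\Sigma=\E_r\,rr^T$ and $\varphi_k(x)=\E_r\,e^{\mathrm ik\,r\cdot x}$.
The real and imaginary parts of $\varphi_k$ have gradient at most
$|k|/\sqrt L$ in norm, and second derivative at most $k^2\Sigma_{ii}$
along coordinate $i$. Moreover
$\sum_i\Sigma_{ii}^2\le\|\Sigma\|\,\mathrm{tr}\,\Sigma\le1/L$. By Taylor's
formula, Eq.~(\ref{eq:BLM}) applies to either part, with either sign, for
$c=C(k^2+k^4)/L$. So for a novel pattern $\varphi_k-\E'\varphi_k$ has
sub-Gaussian norm at most $C(|k|+k^2)/\sqrt L$.

Define
\[
\begin{split}
G_\mu(x)={}&\E_rf_\mu(v_b\cdot x+r\cdot x;\gamma^2)\\
&-\E_r\E'f_\mu(v_b\cdot x+r\cdot x';\gamma^2).
\end{split}
\]
Fourier inversion gives
\[
|G_\mu(x)|\le\int e^{-\gamma^2k^2/2}\,
|\varphi_k(x)-\E'\varphi_k|\,\frac{dk}{2\pi|k|},
\]
so $G_\mu$ has sub-Gaussian norm $O(L^{-1/2})$ for a novel pattern. Apply
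Eq.~(\ref{eq:DV}) to the conditional law of each $x^\mu$, with the best
$\beta$, and sum over the block. By the Cauchy--Schwarz inequality and
Eq.~(\ref{eq:info}),
\[
|\E\langle G_\mu\rangle_b|=O\bigl(|\lambda|\sqrt{S/L}\bigr)=o(n).
\]
Furthermore $|r|^2=1-\rho_b-2v_b\cdot r$. By the central limit theorem,
the conditional law of $r\cdot x'$ is within Wasserstein-1 distance
$o(1)$ of a centered Gaussian of variance $1-\rho_b$. Substituting this
Gaussian changes the second term of $G_\mu$ by a function of
$v_b\cdot x$ with total variation $o(1)$, which costs $o(1)\Gamma_b$.
Since $r$ and $X_b$ are conditionally independent, we conclude that
\begin{equation}
\begin{split}
\E\langle f_\mu&(w\cdot x;\gamma^2)\rangle_b\\
&=\E\langle f_\mu(v_b\cdot x;1+\gamma^2-\rho_b)\rangle_b+o(n).
\end{split}\label{eq:forget}
\end{equation}

The fourth step bounds what the increment $u_b$ can achieve. Let
$\Delta_b$ be $|u_b|^2$ rounded up to a multiple of $1/n$, and let
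$\mathcal F=(\mathcal G_{b-1},\Delta_b)$. By Eq.~(\ref{eq:info}),
$I(X_b;\mathcal F)=o(n)$. Call the block small if
$\Delta_b\le\delta^{1/4}$. By Eq.~(\ref{eq:tele}), with probability
tending to one at most $2\delta^{-1/4}$ blocks are not small. Each
contributes at most $\Gamma_b\le C\sqrt\delta\,n+o(n)$, so together they
contribute at most $C\delta^{1/4}n+o(n)$.

For a small block, condition on $\mathcal F$ and write
\[
\begin{gathered}
v=v_{b-1},\quad\rho=\rho_{b-1},\quad\tau=1+\gamma^2-\rho-\Delta_b,\\
\omega=\gamma/(2K),\quad\tilde\omega^2=\omega^2+\Delta_b .
\end{gathered}
\]
By Eqs.~(\ref{eq:Gamma}) and (\ref{eq:tele}), the variance on the right
of Eq.~(\ref{eq:forget}) may be replaced by $\tau$ at a cost $o(n)$. Let
$\bar R(\rho)$ be $\gamma$ plus the maximum of $R_j(\rho',\theta')$ over
\[
\rho\le(1+\gamma^2)\rho'\le\rho+\tfrac{\gamma^2}2,\quad
\bigl|\theta'\sqrt{1+\gamma^2}-\theta\bigr|\le\sqrt\gamma .
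\]
This function is continuous and positive on $[0,1]$. Put
$\beta=1/[2\tilde\omega^2\bar R(\rho)]$.

As in PAC-Bayesian margin bounds \cite{LST}, we perturb the increment.
Let $\tilde u=u_b+N$, where $N$ has independent centered Gaussian entries
of variance $\omega^2/n$. Define
\[
\begin{split}
\psi_\mu(x)&=f_\mu\bigl(v\cdot x+\tilde u\cdot x;\,
\tau-\omega^2|x|^2/n\bigr),\\
g_\mu(y)&=\beta^{-1}\ln\E_\xi\,
e^{\beta\lambda_\mu f_\mu(y+\tilde\omega\xi;\,\tau-\omega^2)},\\
T_\mu(x)&=\lambda_\mu\psi_\mu(x)-g_\mu(v\cdot x).
\end{split}
\]
The variances here are at least $\gamma^2/2$, and the average of
$\psi_\mu(x)$ over $N$ is exactly $f_\mu(v_b\cdot x;\tau)$. The function
$g_\mu(v\cdot x)$ is determined by $\mathcal F$ and bounded by
$|\lambda_\mu|$. By Pinsker's inequality, the differences between its
means on $x^\mu$ and on $x'$ sum to at most
$C|\lambda|\sqrt{I(X_b;\mathcal F)}=o(n)$.

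It remains to treat $T_\mu$. Apply Eq.~(\ref{eq:DV}) to the law of
$x^\mu$ given $\mathcal F$ and $\tilde u$. Given $\mathcal F$, the
Gaussian channel $u_b\mapsto\tilde u$ carries at most
$n\Delta_b/(2\omega^2)$ nats. The relative entropy terms therefore sum,
on average, to at most
\begin{equation}
n\bar R(\rho)\,\Delta_b\,(1+\delta^{1/4}/\omega^2)+o(n).
\label{eq:cost}
\end{equation}

For the logarithmic term of Eq.~(\ref{eq:DV}), note that $v\cdot\tilde u$,
$|\tilde u|^2-\tilde\omega^2$ and $\max_i|\tilde u_i|$ tend to zero in
probability. So the law of $(v\cdot x',\tilde u\cdot x',|x'|^2/n)$
approaches that of $(Z,\tilde\omega\xi,1)$, with $Z$ and $\xi$
independent. The ratio $T_\mu/\lambda_\mu$ is a bounded Lipschitz
function of this triple, uniformly in $\mu$. With
$y=\beta(T_\mu-\E'T_\mu)$, the logarithm equals $\ln(1+\E'[e^y-1-y])$,
and $e^y-1-y$ has size and Lipschitz constant $O(\lambda_\mu^2)$. Passing
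to the Gaussian limit thus costs $o(1)\lambda_\mu^2$ in expectation,
which sums to $o(n)$ however many patterns the block contains.

In the limit $\E e^{\beta T_\mu}=1$, by the choice of $g_\mu$, so the
logarithmic term equals $-\E T_\mu$. Write $Z'=Z+\tilde\omega\xi$ and
$f=f_\mu(\,\cdot\,;\tau-\omega^2)$. Equation~(\ref{eq:T2}) gives
\[
-\E T_\mu\le\E\sup_s\bigl\{\lambda_\mu[f(Z'+s)-f(Z')]
-\bar R(\rho)s^2\bigr\}.
\]
The variance of $Z'$ and the variance in $f$ add up to $1+\gamma^2$.
After rescaling, this is the problem of Eq.~(\ref{eq:R}), at a point
$(\rho',\theta')$ allowed in the definition of $\bar R$. So if a
maximizing shift $s(Z')$ changes the mean of $f$ by $d$, then
$\bar R(\rho)\|s\|^2\ge j(d)$. It follows that
\begin{equation}
-\E T_\mu\le j^*(\lambda_\mu).\label{eq:conj}
\end{equation}

We now add up Eqs.~(\ref{eq:smooth}) and
(\ref{eq:forget})--(\ref{eq:conj}). The left side of Eq.~(\ref{eq:lin})
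exceeds $\sum_\mu j^*(\lambda_\mu)$ by at most $n$ times
\[
\begin{split}
\Bigl(1+\frac{\delta^{1/4}}{\omega^2}\Bigr)\,
\E\!\sum_{b\text{ small}}&\bar R(\rho_{b-1})\Delta_b\\
&+C(\gamma^{1/16}+\delta^{1/4})+o(1).
\end{split}
\]
By Eq.~(\ref{eq:tele}), as $n\to\infty$ the sum becomes part of a Riemann
sum over $[0,1]$ with mesh at most $\delta^{1/4}$. Letting $\delta\to0$
leaves at most $\int_0^1\bar R\,d\rho+C\gamma^{1/16}$. This tends to
$\Cp_j$ as $\gamma\to0$, by dominated convergence, using
Eq.~(\ref{eq:dom}) and $1-\rho'\ge(1-\rho)/2$. This proves
Eq.~(\ref{eq:lin}) and completes the proof of Theorem 1.

A balanced neuron can be compared with the Hebbian rule in closed form.
For $j(d)=d^2$, Eqs.~(\ref{eq:ito}), (\ref{eq:bal}) and (\ref{eq:main})
give the sum rule
\begin{equation}
\limsup\frac1n\sum_t(a_t-\bar\epsilon)^2\le\frac14\qquad(\theta=0),
\end{equation}
and our construction approaches equality. In the low-SNR approximation of
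Ref.~\cite{BvR}, where $J\approx d^2/2$, the optimum over all these rules
is thus exactly $1/(8\ln2)$ bits. This is $\pi/2$ times the Hebbian
value. The gain comes from concentrating plasticity on patterns whose
input is close to threshold.

The proof of the upper bound used neither equilibrium nor time
independence of the rule. For $p=\frac12$ it therefore also applies to
random classification, after each pattern is multiplied by its label. A
regular perceptron with zero threshold and $o(n^2)$ memory, trained in
one pass on $\alpha n$ examples, has expected training accuracy at most
$\frac12+1/(2\sqrt\alpha)+o(1)$. At Cover's load $\alpha=2$ \cite{Cover}
this is about $85\%$.

Finally we remove the memory restriction and prove Theorem 2. Both $J$
and the relative entropy are averages, under the novel response law, of a
function of the likelihood ratio $y$. The two functions are
\[
\begin{split}
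f_J(y)&=\tfrac12\left[y\ln y-(1+y)\ln\tfrac{1+y}2\right],\\
f_{\KL}(y)&=y\ln y-y+1 .
\end{split}
\]
They and their first derivatives vanish at $y=1$, and
$f_J''/f_{\KL}''=1/[2(1+y)]$ is decreasing. So $f_J/f_{\KL}$ is largest
at $y=0$, where it equals $\frac12\ln2$. Let $U$ be the set of patterns
to which the neuron fires. For given weights the input takes at most
$(n+1)^W$ values, so $U$ has entropy at most $n\ln W+o(n)$. By data
processing and the independence of the patterns,
\[
\sum_\mu J(a_\mu,\bar\epsilon)\le\frac{\ln2}2\sum_\mu I(x^\mu;U)
\le\frac{\ln2}2\,n\ln W+o(n).
\]
This is $\frac12\ln W$ bits per synapse.

The bound is approached by a neuron that stays silent for a small
fraction of novel patterns and for far fewer learned ones. This is the
perceptron with a large negative margin, whose storage threshold has been
studied for real \cite{MZZ} and binary \cite{LSZ} weights. We use the
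second-moment method, as in that literature. Let $\mathcal W$ consist of
all permutations of a vector that uses the $W$ values as equally as
possible, so that $|\mathcal W|=W^ne^{-o(n)}$. Take
$\vartheta=-\kappa|w|$. Every $w\in\mathcal W$ is silent on a novel
pattern with the same probability $P_n\to P=\Phi(-\kappa)$. Fix
$0<\delta<1$. The rule keeps the last
$m=\lfloor(1-\delta)n\ln W/P\rfloor$ patterns, which takes $O(n^2)$ bits.
It chooses $w\in\mathcal W$ to minimize the number $V$ of these on which
the neuron is silent.

Let $\mathcal N$ count the vectors that are silent on none of them. Then
$\E\mathcal N^2/(\E\mathcal N)^2$ is the average over pairs $w,w'$ of
\[
\left[1+\frac{\Prob(\text{both silent})-P_n^2}{(1-P_n)^2}\right]^m .
\]
Choose $0<\nu<\frac12$ with $H(\nu)+\nu\ln W<\frac\delta2\ln W$. Pairs
that differ in at most $\nu n$ entries form a fraction at most
$W^{-(1-\delta/2)n}$ of all pairs, and each contributes at most
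$(1-P_n)^{-m}$. For large $\kappa$ their total contribution is below one.
All other pairs have $|w+w'|\le2c|w|$, for some $c<1$ independent of
$\kappa$. If both are silent then $(w+w')\cdot x<-2\kappa|w|$, which by
the central limit theorem has probability at most $\Phi(-\kappa/c)+o(1)$.
Since $\Phi(-\kappa/c)/P\to0$, for large $n$
\[
\Prob(V=0)\ge(\E\mathcal N)^2/\E\mathcal N^2\ge e^{-\eta n},
\]
where $\eta\to0$ as $\kappa\to\infty$.

Resampling one pattern raises $V$ by at most one, and only if the current
optimizer is silent on the new pattern. Equation~(\ref{eq:BLM}), applied
to $-V$, gives $\Prob(V=0)\le\exp[-(\E V)^2/(4mP_n)]$. Hence
$\E V=O(\sqrt\eta\,n)$. On average, a stored pattern therefore meets
silence with probability $yP_n$, where $y=O(\sqrt\eta)$. By convexity,
$\IS\ge(m/n)P_nf_J(y)$. Letting $n\to\infty$, then $\kappa\to\infty$,
then $\delta\to0$ gives $\frac12\ln2\,\ln W$ nats, which proves
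Theorem 2.

In summary, the capacity of a neuron has two regimes, separated by
whether the learning system has room for a number of patterns comparable
to its number of synapses. If it has, the information per synapse can
grow as $\frac12\ln W$ bits. If it has not, no combination of extra
states, interactions, feedback and replay exceeds $\Cp(\theta)$, which is
bounded uniformly in the threshold. Both results take $n\to\infty$ at
fixed sparseness, and Theorem 1 also fixes the normalized threshold and
excludes neurons dominated by a few synapses. The rule behind Theorem 2
uses exhaustive search, and we have not found a closed form for
$\sup_\theta\Cp(\theta)$. Within these limits, the saturation observed by
Barrett and van Rossum is a property of online learning itself, and
removing it requires a separate store of order $n^2$ bits.

\end{document}
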